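# Decidable Restricted Quantifiers over Ordered Theories Require Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal L_{RQ}(\mathcal X)$ extend the quantifier-free language of a theory $\mathcal X$ with nested quantifiers $\forall x\in A$ and $\exists x\in A$, where $A$ is a finite set of elements. Cristiá and Rossi decide the formulas that have no $\forall\exists$ loop. We ask for which theories the whole language is decidable. Suppose $\mathcal X$ has a finite relational signature that includes a linear order. We prove that $\mathcal L_{RQ}(\mathcal X)$ is undecidable unless the finite substructures of $\mathcal X$ have bounded clique-width (partition width, for arities above two). If these substructures form a class definable in monadic second-order logic, for instance if $\mathcal X$ is given by finitely many universal axioms, the condition is also sufficient. Thus, on finite ordered structures of any arity, Seese's conjecture holds already for first-order sentences with free unary predicates. We show that this first-order form is false without the order.

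## 1 Introduction

A *restricted quantifier* (RQ) binds a variable to the elements of a finite set:
$$\forall x\in A:\phi(x)\qquad\qquad \exists x\in A:\phi(x).$$
Invariants written in B, Z or TLA+ often nest these quantifiers. For example, let $R$ and $G$ be the instants at which a resource is requested and granted. One may require
$$(\forall r\in R:\exists g\in G:\psi(r,g))\ \land\ (\forall g\in G:\exists r\in R:\psi(r,g)),\tag{1}$$
where $\psi$ belongs to a theory $\mathcal X$ of time.

Cristiá and Rossi [8] introduced the language $\mathcal L_{RQ}(\mathcal X)$ of such formulas. They gave a solver that terminates over any decidable $\mathcal X$, provided no existential quantifier feeds elements back into the domain of a universal quantifier on which it depends. Formula (1) has such a feedback, which they call a $\forall\exists$ *loop*. Over some theories loops are harmless, and over others they simulate Turing machines. It is therefore natural to ask which theories can be extended with RQ without any condition on the formulas.

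In this paper we study the question for *ordered* theories, whose signature is finite and relational and includes a linear order. Sets contain elements of $\mathcal X$, not tuples. We prove the following.

- If the finite substructures of $\mathcal X$ have unbounded width, then $\mathcal L_{RQ}(\mathcal X)$ is undecidable (Theorem 3). Width means clique-width, or its usual generalization to higher arities. Nothing else is assumed about the ordered theory.
- If the finite substructures form a class definable in monadic second-order logic (MSO), then $\mathcal L_{RQ}(\mathcal X)$ is decidable if and only if their width is bounded (Theorem 4). This covers every ordered theory given by finitely many universal axioms.
- The first statement fails for theories without an order (Proposition 1).

Seese [23] conjectured that every class of graphs of unbounded clique-width has an undecidable MSO theory. RQ provide only the existential fragment of MSO, that is, first-order logic with free unary predicates. Theorem 3 establishes the conjecture for this much weaker logic on ordered structures. To our knowledge, the best previous general result for this logic required a binary signature and unbounded *twin-width* [4], a far stronger hypothesis.

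Section 2 defines the language and the width. Section 3 introduces *channels* and shows that they cause undecidability. Section 4 analyzes classes without channels. The main theorems are proved in Section 5 and applied in Section 6. Section 7 compares them with earlier work, and Section 8 concludes.

## 2 Formal Syntax and Semantics

### 2.1 The Problem in a Nutshell

Take the two relations $x<y$ and $y=x+1$. Over the integers, a finite set is a word, and RQ formulas can be decided with automata.

Over the rationals, the elements of a finite set in $[0,1),[1,2),[2,3),\dots$ can be seen as successive stages of a computation. The relation $y=x+1$ provides any number of disjoint wires through these stages. The number of wires in use acts as a counter, and the language is undecidable.

We show that every ordered theory either decomposes along trees, as in the first case, or has stages and wires, as in the second. The difficulty is that the wires may be hidden in dense relations of high arity and may wander through a stage for an unbounded number of steps. First-order formulas cannot follow such a wire to its end.

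### 2.2 Syntax and Semantics

**Definition 1 (Theories).** A *theory* $\mathcal X$ is a class of structures over a finite relational signature with equality. It is *ordered* if a symbol $<$ denotes a linear order in all of them. Its *age*, $\mathrm{Age}(\mathcal X)$, consists of the finite nonempty induced substructures of its members, up to isomorphism.

**Definition 2 (RQ-formulas).** Set terms and formulas of $\mathcal L_{RQ}(\mathcal X)$ are given by
$$T::=\varnothing\mid A\mid\{x\sqcup T\},$$
$$\Phi::=\phi\mid\Phi\land\Phi\mid\Phi\lor\Phi\mid \mathit{foreach}(x\in T,\Phi)\mid \mathit{exists}(x\in T,\Phi).$$
Here $\phi$ is a quantifier-free formula of $\mathcal X$, $A$ is a set variable, and $\{x\sqcup T\}$ denotes $\{x\}\cup T$. A formula is *satisfiable* if it holds in a member of $\mathcal X$ under an assignment of elements to its free element variables and finite sets to its set variables. We call the language *decidable* if satisfiability is.

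As in [8], $\Phi_{nrq}$ denotes the conjunctions and disjunctions of formulas consisting of a chain of RQ followed by a quantifier-free formula.

**Remark 1 (Pairs).** The language of [8] also allows quantification over sets of pairs. Over an infinite domain this provides arbitrary finite binary relations, so the unrestricted language is undecidable by Trakhtenbrot's theorem, whatever the theory. This is why we consider sets of elements.

**Definition 3 (Colorings).** A *coloring* of a structure is an expansion by unary predicates, called *colors*. For a class $\mathcal K$ of finite structures, $\mathrm{Sat}(\mathcal K)$ is the following problem: given a first-order sentence with colors, does it hold in some coloring of a member of $\mathcal K$?

**Lemma 1.** *The problem $\mathrm{Sat}(\mathrm{Age}(\mathcal X))$ and the satisfiability problems for $\mathcal L_{RQ}(\mathcal X)$ and for $\Phi_{nrq}$ are many-one equivalent.*

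*Proof.* A solution of an RQ-formula involves finitely many elements. So we may read its set variables as colors and quantify its free element variables existentially.

Conversely, put a first-order sentence in negation normal form and restrict its quantifiers to a set variable $D$. For each color $P$, replace $P(x)$ by $\mathit{exists}(y\in P,x=y)$ and $\neg P(x)$ by $\mathit{foreach}(y\in P,x\ne y)$. Take a disjunction over the possible choices of which colors are empty. In each case, replace the atoms of the empty colors by *false*, and assert that $D$ and the other sets are nonempty. The quantifiers can now be moved to the front, which gives a formula of $\Phi_{nrq}$. ∎

### 2.3 Width

Let $\psi(\bar x;\bar y)$ be a formula with its variables split into two groups, and let $X,Y$ be sets of elements. The *matrix of $\psi$ on $(X,Y)$* has rows indexed by $X^{|\bar x|}$, columns indexed by $Y^{|\bar y|}$, and the truth values of $\psi$ as entries.

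**Definition 4 (Width).** A *decomposition* of a finite structure is a rooted binary tree whose leaves are the elements. We identify each node with the set $X$ of leaves below it, and write $X^{\mathsf c}$ for its complement. The decomposition has *width* at most $w$ if, for every node $X$, every atomic formula has at most $w$ different rows on $(X,X^{\mathsf c})$, however its variables are split. A class has *bounded width* if for some $w$ all its members have decompositions of width at most $w$.

This is a finite version of partition width [2]. For binary signatures, bounded width is equivalent to bounded rank-width and to bounded clique-width [2, 20].

## 3 Simulating Counter Machines

**Definition 5 (Channels).** A *channel of size $n$* consists of disjoint sets $R_1,\dots,R_n$, the *stages*, and $n$ vertex-disjoint directed paths in their union, the *wires*. Each wire starts in $R_1$ and ends in $R_n$. Each of its edges either stays in a stage or joins consecutive stages, in either direction.

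A class $\mathcal K$ *has channels* if there are first-order formulas $\varepsilon(x,y)$ and $\nu(x,y)$ with the following property. For every $n\ge2$, some coloring of a member of $\mathcal K$ contains a channel of size $n$ in which $\varepsilon$ defines "lying in the same stage" and $\nu$ defines the edges of the wires.

**Example 1.** On the positive integers with $<$, let $\nu(x,y)$ say that $y$ is the next integer after $x$ with the same $2$-adic valuation. Take $R_j=[j2^n,(j+1)2^n)$. For $0\le k<n$, the numbers of valuation $k$ form a wire with $2^{n-k-1}$ vertices in each stage. Thus the number of steps that a wire takes within a stage need not be bounded.

**Theorem 1 (Channels imply undecidability).** *If a class $\mathcal K$ of finite structures has channels, the halting problem many-one reduces to $\mathrm{Sat}(\mathcal K)$.*

*Proof.* We use nondeterministic machines with integer counters, initially zero. The instructions are $\mathsf{inc}\,i$, $\mathsf{dec}\,i$ and $\mathsf{zero}\,i$, the last of which blocks unless counter $i$ is zero.

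Such a machine can simulate a Minsky machine [17]. Indeed, with an auxiliary counter $z$, the program
$$(\mathsf{dec}\,i;\mathsf{inc}\,z)^*;\ \mathsf{zero}\,i;\ (\mathsf{dec}\,z;\mathsf{inc}\,i)^*;\ \mathsf{zero}\,z$$
checks that counter $i$ is nonnegative, and we run it after each simulated decrement. We also allow arbitrary decrements at the end. The resulting machine accepts if and only if the Minsky machine halts. In that case it has an accepting run in which the counters are never negative and end at zero.

Using additional colors, write a first-order sentence stating the following.

1. The relation $\varepsilon$ is an equivalence on its domain, and $\nu$ is a partial injection on that domain. Each class is labeled with a transition of the machine and with a *phase* in $\mathbb Z/3$.
2. Distinct classes joined by a $\nu$-edge have different phases. Write $R\to R'$ if $R$ and $R'$ are joined, in either direction, and the phase of $R'$ is that of $R$ plus one. Each class has at most one $\to$-successor and at most one $\to$-predecessor.
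3. Some class without a predecessor carries an initial transition. If $R\to R'$, their transitions are consecutive. A class without a successor carries a transition into the accepting state.
4. For each counter $i$ there is a subset $Y_i$ of the domain. A *source* is an element of $Y_i$ with no $\nu$-predecessor in $Y_i$, and a *sink* is one with no $\nu$-successor in $Y_i$. A class contains one source if it is labeled $\mathsf{inc}\,i$, and none otherwise. It contains one sink if it is labeled $\mathsf{dec}\,i$, and none otherwise. A class labeled $\mathsf{zero}\,i$ is disjoint from $Y_i$.

Suppose the sentence has a finite model. Starting at the initial class, we obtain a sequence $R_1\to\dots\to R_m$ without repetitions that ends in acceptance. A $\nu$-edge with one end in $R_t$ has its other end in $R_{t-1}$, $R_t$ or $R_{t+1}$. Hence, if $R_t$ is labeled $\mathsf{zero}\,i$, the set $Y_i\cap(R_1\cup\dots\cup R_{t-1})$ is a union of connected components of $\nu$ restricted to $Y_i$. These components are paths and cycles, so the set has equally many sources and sinks. Thus every zero test succeeds, and the machine accepts.

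Conversely, take an accepting run of length $n\ge2$ whose counters are nonnegative and end at zero. Label the stages of a channel of size $n$ with its transitions, and give $R_t$ the phase $t \bmod 3$. Pair the increments of each counter with its later decrements, like brackets. No zero test of that counter lies between paired steps. If steps $t<t'$ are paired for counter $i$, choose a subpath of the $t$-th wire that leads from $R_t$ to $R_{t'}$ inside $R_t\cup\dots\cup R_{t'}$, and put it in $Y_i$. Conditions 1–4 then hold. ∎

## 4 Classes without Channels

**Throughout this section, $\mathcal K$ is a class of finite ordered structures, over a finite relational signature, that does not have channels.** We may discard its one-element members.

An *interval* is a nonempty set $[a,b]$ whose endpoints are elements. To *mark* a family of disjoint intervals is to color their left and right endpoints. Tuples are ordered lexicographically, so the least witness of a first-order property is definable.

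We use three known results.

**Fact 1** (Rado [21]). For each $n$ there is $n'$ such that every function on an $n'\times n'$ product has an $n\times n$ subproduct on which it is injective or depends on at most one argument.

**Fact 2** ([10]). For each $k$, every graph of sufficiently large treewidth has a set $S$ of $k$ vertices that is *well-linked*: any two disjoint subsets of $S$ of equal size $m$ are joined by $m$ vertex-disjoint paths.

**Fact 3** ([5, 3, 19]). For each $m$ there is $q$ with the following property. Suppose the rows and the columns of the adjacency matrix of an ordered graph cannot each be divided into $m$ intervals so that all $m^2$ zones contain a $1$. Then the graph has a proper $q$-coloring in which any two colors induce a forest of stars.

Indeed, such graphs have bounded twin-width [5] and bounded expansion [3], and hence bounded star chromatic number [19].

### 4.1 Links

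**Lemma 2.** *Let a formula, possibly with colors, define a partial function $F(x,y)$. For every $n$ there is $n'$ such that, in any coloring of a member of $\mathcal K$, every $n'\times n'$ product on which $F$ is defined has an $n\times n$ subproduct on which $F$ depends on at most one argument.*

*Proof.* Otherwise, by Fact 1, $F$ is injective on products $A\times B$ with $|A|=|B|$ arbitrarily large. Color $A$ and $B$. Take the sets $F(\{a\}\times B)$ as stages. Join $F(a,b)$ to $F(a',b)$ when $a'$ is the successor of $a$ in $A$. This defines channels. ∎

The next lemma replaces relations of any arity by maps between single elements.

**Lemma 3.** *There is a formula $\mu(x,y;\bar p)$ without colors that defines a partial injection for every $\bar p$. Call these injections* links. *The formula can be chosen so that:*

1. *the inverse of a link is a link;*
2. *for every $n$ there is $n'$ such that, if an atomic formula has at least $n'$ different rows when $\bar x$ and $\bar y$ range over products of intervals $I_1\times\dots\times I_r$ and $J_1\times\dots\times J_s$, then some link has $n$ pairs in some $I_u\times J_v$.*

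*Proof.* Let $n\ge2$. Represent each distinct row by its least tuple, and sort the rows lexicographically as binary words. Map each row except the last to the first column in which it differs from the next row. The columns so obtained distinguish all the rows, so there are at least $\log_2n'$ of them. For each such column keep the least representative mapped to it.

This gives a set $D$ of tuples $(\bar x,\bar y)$ in which $\bar x$ and $\bar y$ determine each other. It is definable from the endpoints of the intervals.

Suppose $D$ has $e$ coordinates that have not been fixed, and $|D|\ge n^{3^e}$. This holds initially for a suitable $n'$. If fixing the value of one more coordinate leaves at least $n^{3^{e-1}}$ tuples, do so and repeat. Since at least two tuples always remain, some coordinates $x_u$ and $y_v$ are never fixed.

When the process stops, the fibers of both these coordinates have fewer than $n^{3^{e-1}}$ elements. Keep the least tuple for each value of $x_u$. Among the survivors, keep the least tuple for each value of $y_v$. At least $n^{3^{e-1}}\ge n$ tuples remain, and their projection to $(x_u,y_v)$ is a partial injection.

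Finitely many formulas arise in this way, with the endpoints and the fixed values as parameters, and they do not depend on $n$. Combine them and their inverses into one formula, selecting among them by equalities between extra parameters. ∎

A pair of intervals $(I,J)$ is *$n$-rich* if some link has $n$ pairs in $I\times J$. For fixed $n$, this is a symmetric first-order condition on the endpoints.

**Lemma 4.** *There is $\ell\ge2$ such that no member of $\mathcal K$ has disjoint intervals $I_1,\dots,I_\ell$ and disjoint intervals $J_1,\dots,J_\ell$ with every $(I_a,J_b)$ being $\ell$-rich.*

*Proof.* Suppose such intervals exist for all $\ell$. Fix $n\ge2$, take $\ell$ very large, and mark both families.

The least witness $(\bar p,x_1,y_1,\dots,x_n,y_n)$ that $(I_a,J_b)$ is $n$-rich is a definable function of $(\min I_a,\min J_b)$, by a formula depending only on $n$. By Lemma 2 we can pass to $n$ intervals of each family so that every $x_k$ and every $y_k$ depends on at most one index. Since $x_k\in I_a$ and $y_k\in J_b$, these indices are $a$ and $b$, respectively.

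Fix $b$. We obtain $n$-element sets $X_a\subseteq I_a$ and $Y\subseteq J_b$ such that each $X_a$ is mapped onto $Y$ by a link. Color $Y$ and $\bigcup X_a$, and mark the remaining $I_a$, numbered from left to right. Let $g_a$ be the link with least parameters that maps $X_a$ onto $Y$. The stages $X_a$ and the maps $g_{a+1}^{-1}g_a$ form a channel of size $n$. Its defining formulas do not depend on $n$, a contradiction. ∎

Fix this $\ell$, and call an $\ell$-rich pair of intervals a *box*.

### 4.2 Gaps and Locality

A *limit structure* is an ultraproduct $M$ of a sequence of members of $\mathcal K$ over a nonprincipal ultrafilter on $\mathbb N$. By Łoś's theorem, Lemmas 3 and 4 hold in $M$, and every nonempty definable subset of $M$ has a least and a greatest element. Conversely, a finite configuration in $M$ with a given first-order property has a counterpart in some member of $\mathcal K$.

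A *gap* is a partition of $M$ into a nonempty initial segment with no greatest element and its complement, which then has no least element. An interval *surrounds* a gap if its endpoints lie on opposite sides of it.

Adding the gaps to $M$ gives a complete linear order with endpoints, which is therefore compact. The intervals of $M$, together with the gaps they surround, form a base of closed and open sets. Elements of $M$ are isolated. In particular, every strictly monotone sequence in $M$ converges to a gap.

**Definition 6 (Gap graph).** Two distinct gaps are *adjacent* if any two intervals that respectively surround them form a pair that is $n$-rich for every $n\in\mathbb N$.

**Lemma 5.** *There is $c\ge1$ such that, in every limit structure, each connected component of the gap graph has at most $c$ gaps.*

*Proof.* Suppose not, and fix $n\ge2$. Choose gaps $\gamma_1,\dots,\gamma_m$, with $m>\ell^{\,n}$, that are the vertices of a tree in the gap graph. Choose disjoint intervals $U_j$ surrounding them.

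We claim that any intervals $V_j\subseteq U_j$ surrounding the $\gamma_j$ contain intervals $C_j$, each lying on one side of $\gamma_j$, such that $(C_j,C_{j'})$ is a box for every tree edge $jj'$.

To see this, assign a side to the root and work outward. Suppose the parent $j$ has been assigned the right side, the other case being symmetric, and let $j'$ be a child. Take the greatest $x\in V_j$ for which $([x,\max V_j],V_{j'})$ is $2\ell$-rich. This $x$ lies to the right of $\gamma_j$, since otherwise its successor would also qualify, by adjacency. Among the $2\ell$ witnessing pairs, choose $\ell$ whose second coordinates lie on one side of $\gamma_{j'}$, and assign that side to $j'$. At the end, let $C_j$ be the least interval containing all points chosen in $V_j$. This proves the claim.

Apply the claim repeatedly, shrinking each $V_j$ to avoid the intervals already obtained. We get pairwise disjoint intervals $C_j^k\subseteq U_j$ for $k\in\mathbb N$. By Ramsey's theorem, we may assume that whether $(C_j^k,C_{j'}^{k'})$ is a box depends only on $j$, $j'$ and the order relation between $k$ and $k'$. By Lemma 4, it is never a box when $k\ne k'$.

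The case $k=k'$ defines a graph $Q$ on $\{1,\dots,m\}$, which is connected because it contains the tree. Its degrees are less than $\ell$: otherwise $C_j^1,\dots,C_j^\ell$ and the intervals $U_{j'}$ of $\ell$ neighbors of $j$ would contradict Lemma 4. Hence $Q$ has an induced path $j_1,\dots,j_n$.

Transfer the intervals $U_{j_t}$ and $C_{j_t}^k$, for $1\le t,k\le n$, to a member of $\mathcal K$. Mark both families, and color $U_{j_t}$ by $t\bmod 3$. Let stage $t$ consist of the left endpoints of the $C_{j_t}^k$. Draw an edge between two such endpoints when their intervals form a box and the color increases by one modulo $3$. This is a channel of size $n$, defined by formulas independent of $n$, a contradiction. ∎

A *neighborhood* of a component $C$ is a union of disjoint intervals, one surrounding each gap of $C$. Say that a formula *splits* on $(X,Y)$ if its matrix there has finitely many different rows. Equivalently, the relation it defines there is a finite union of products. Splitting is preserved when $X$ and $Y$ shrink.

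**Lemma 6 (Locality).** *Let $U$ be a neighborhood of a component $C$. For every first-order formula $\psi(\bar x;\bar y)$ without colors, there is a neighborhood $U'\subseteq U$ of $C$ such that $\psi$ splits on $(U',U^{\mathsf c})$.*

*Proof.* First let $\psi$ be atomic. The set $U^{\mathsf c}$ is a finite union of intervals. Fix one of them, $J$, and a gap $\gamma\in C$. No gap in $J$ is adjacent to $\gamma$, and a pair of intervals one of which is a singleton is never $2$-rich. So each element or gap of $J$ lies in an interval that has bounded richness with some interval surrounding $\gamma$.

By compactness, finitely many of these intervals cover $J$. Intersecting the corresponding intervals around $\gamma$ gives one that has bounded richness with all of $J$. Do this for all $\gamma$ and $J$, intersect again, and apply Lemma 3 to each of the finitely many products of intervals.

Boolean combinations are immediate. Let $\psi=\exists z\,\chi$. By induction, choose $U''\subseteq U'\subseteq U$ such that $\chi(\bar xz;\bar y)$ splits on $(U',U^{\mathsf c})$ and $\chi(\bar x;z\bar y)$ splits on $(U'',U'^{\mathsf c})$. On $(U'',U^{\mathsf c})$, the relation $\psi$ is the union of $\exists z\in U'\,\chi$ and $\exists z\notin U'\,\chi$. Each is a projection of a finite union of products, and so is again such a union. ∎

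**Lemma 7.** *In a limit structure, let $x_0<x_1<\cdots$, and let $g_1,\dots,g_e$ be functions definable with parameters and without colors. Suppose each $g_m(x_i)$ is strictly monotone in $i$, and $g_m(x_i)<g_{m+1}(x_{i'})$ for all $m<e$ and all $i,i'$. Then $e\le2c$.*

*Proof.* Let $C$ be the component of $\lim x_i$. Suppose $\lim g_m(x_i)\notin C$. Choose a neighborhood $U$ of $C$ that avoids this gap and the parameters of $g_m$. Every neighborhood $U'$ of $C$ contains almost all $x_i$, while almost all $g_m(x_i)$ lie outside $U$. Thus the formula $g_m(x)=y$, with its parameters placed among the column variables, has infinitely many rows on $(U',U^{\mathsf c})$. This contradicts Lemma 6.

So all $e$ limits belong to $C$. Three of the sequences cannot share a limit, because any element of the middle one separates the limits of the other two. ∎

### 4.3 The Skeleton

We now define a sparse graph that records where the rich pairs are.

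**Definition 7 (Skeleton).** Put $L=8c+3$. A *chain* is a sequence of boxes $([a_m,a'_m],[b_m,b'_m])$, for $1\le m\le L$, with $a'_m<a_{m+1}$ and $b'_m<b_{m+1}$. It *starts* at $(a_1,b_1)$ and *ends* at $(a'_L,b'_L)$. It is *tight* if its end is minimal, in the coordinatewise order, among the ends of chains with the same start.

Let $H^+$ be the set of ends of tight chains. Define $H^-$ in the same way, with the order on the second coordinate reversed. The *skeleton* $G$ of a structure is the undirected graph in which distinct elements are adjacent if they are consecutive or are related by $H^+$ or $H^-$.

One first-order formula without colors defines the skeleton in all members of $\mathcal K$.

**Lemma 8.** *For some $t$, no skeleton of a member of $\mathcal K$ contains $K_{t,t}$ as a subgraph.*

*Proof.* Otherwise, by Ramsey's theorem, $H^+$ or $H^-$ contains products $A\times B$ with both sides arbitrarily large. We treat $H^+$, as the other case is symmetric.

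Assign to each pair of $A\times B$ the least tight chain ending there. By Lemma 2, we can shrink $A$ and $B$ so that each of the $4L$ endpoints depends on at most one argument. By Ramsey's theorem, we can also arrange the following *homogeneity*: if endpoints $f$ and $g$ depend on the same argument, the order relation between $f(z)$ and $g(z')$ depends only on that between $z$ and $z'$.

Pass to an ultraproduct. We obtain sequences $x_0<x_1<\cdots$ and $y_0<y_1<\cdots$, with a tight chain $\Gamma_{ij}$ definable from $(x_i,y_j)$ and ending there. Its endpoints have the properties just listed.

*Between consecutive boxes.* Fix $m<L$ and $i'<i$. Follow the first $m$ boxes of $\Gamma_{ij}$ by the last $L-m$ boxes of $\Gamma_{i'j}$. The result has the same start as $\Gamma_{ij}$ and a smaller end, so it is not a chain. It must fail at the junction, on one of the two axes. On the first axis this means
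$$a'_m(i',j)<a_{m+1}(i',j)\le a'_m(i,j)<a_{m+1}(i,j).$$
Thus, on that axis, both endpoints at the junction are strictly increasing functions of $i$. The same argument applies to $j$. It must give the other axis, since no endpoint depends on both indices.

Consequently, for $1<m<L$, all four endpoints of the $m$-th box are strictly increasing functions of one index each. Moreover, $a_m$ and $b_m$ depend on different indices.

*Inside a box.* Call a side of such a box *wide* if every value of its left endpoint is smaller than every value of its right endpoint. A side whose endpoints depend on different indices is wide.

Suppose $[a_m,a'_m]$ is not wide. Then both endpoints depend on the same index, say $i$, and $a'_m(i')\le a_m(i)$ for some $i,i'$. Since $\ell\ge2$, we have $a_m(i)<a'_m(i)$, and so $i'<i$. By homogeneity, the inequality holds for all $i'<i$. The intervals $[a_m(i),a'_m(i)]$ with even $i$ are therefore pairwise disjoint.

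If neither side were wide, we would have infinitely many disjoint intervals indexed by $i$ and infinitely many indexed by $j$, with every pair forming a box. Lemma 4 excludes this.

So each of the $L-2=8c+1$ inner boxes has a wide side. At least $2c+1$ of these sides lie on the same axis and have left endpoints depending on the same index. By wideness, all values of each of these left endpoints precede all values of the next. Fixing the other index gives $2c+1$ definable functions that contradict Lemma 7. ∎

**Lemma 9.** *There is one first-order formula that, under suitable colorings, defines every set of oriented edges of the skeleton of every member of $\mathcal K$.*

*Proof.* Suppose the adjacency matrix of $G$ is divided into $m\times m$ zones, each containing a $1$. Once both divisions are marked, the least edge in a zone is a definable function of the two left endpoints. If $m$ is large, Lemma 2 gives $t\times t$ zones on which the first end of this edge depends only on the row interval, and the second only on the column interval. This contradicts Lemma 8. Hence Fact 3 applies, with a uniform $q$.

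In the resulting coloring, every edge has an end $u$ whose other end $v$ is the only neighbor of $u$ with the color of $v$. Record at $u$ that color and the desired orientations. This requires at most $2q$ further colors. ∎

**Lemma 10.** *If the skeletons have bounded treewidth, then $\mathcal K$ has bounded width.*

*Proof.* Take a rooted tree decomposition of $G$ with bags of size at most $k$. Attach each element as a leaf to the highest bag containing it. Make the tree binary by copying bags and suppressing unnecessary nodes. For every node $X$ of the resulting decomposition, one bag meets all edges of $G$ between $X$ and $X^{\mathsf c}$.

In particular, at most $2k$ pairs of consecutive elements are separated. So $X$ and $X^{\mathsf c}$ together consist of at most $2k+1$ intervals.

Suppose two of these intervals, $I\subseteq X$ and $J\subseteq X^{\mathsf c}$, form a $((k+1)L\ell)^2$-rich pair. By the Erdős–Szekeres theorem, a link has a monotone sequence of $(k+1)L\ell$ pairs in $I\times J$. Divide the sequence into $k+1$ consecutive portions. Each gives a chain, with the second order reversed if the sequence decreases. The rectangle spanned by this chain contains the end of a tight chain with the same start. These rectangles have disjoint projections on both axes, so $G$ has $k+1$ disjoint edges between $I$ and $J$. This is impossible.

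Lemma 3 now bounds the number of rows on each product of these intervals. There are boundedly many products, so the width is bounded. ∎

## 5 Decidability of $\mathcal L_{RQ}$ Formulas

### 5.1 Unbounded Width

**Theorem 2 (Existence of channels).** *Every class of finite ordered structures of unbounded width, over a finite relational signature, has channels.*

*Proof.* Suppose $\mathcal K$ is a counterexample, so that Section 4 applies. By Lemma 10 and Fact 2, the skeletons have arbitrarily large well-linked sets. Let $(M,S)$ be an ultraproduct of members of $\mathcal K$ equipped with such sets, of sizes tending to infinity.

The set $S$ can be divided into $c+1$ infinite parts lying in disjoint intervals. By compactness it accumulates at $c+1$ distinct gaps. Let $C$ be the component of one of them, and choose a neighborhood $U_0$ of $C$ that avoids another. Then $S\setminus U_0$ is infinite, and every neighborhood of $C$ contains infinitely many elements of $S$.

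Fix $n\ge2$ and put $N=n^{2c}$. We construct a channel of size $n$.

*Levels.* By Lemma 6, there are neighborhoods $U_0\supseteq U_1\supseteq\dots\supseteq U_N$ of $C$, nested at each gap, such that the edge relation of $G$ splits on every $(U_{t+1},U_t^{\mathsf c})$. There it is a finite union of products, and by Lemma 8 each product has a finite side. Hence one finite set $Z$ meets all edges between $U_{t+1}$ and $U_t^{\mathsf c}$, for all $t<N$.

Transfer this configuration to a member of $\mathcal K$ whose well-linked set has at least $2cn+|Z|$ elements in each of $U_N$ and $U_0^{\mathsf c}$. We obtain $2cn$ disjoint paths of $G$ from $U_0^{\mathsf c}$ to $U_N$ that avoid $Z$. Call their edges *used*.

Define the *level* of a vertex $v$ to be $|\{t:v\in U_t\}|$. Every path leads from level $0$ to level $N+1$, and a used edge changes the level by at most one.

*Lanes.* The set $U_0\setminus U_N$ consists of at most $2c$ intervals, one on each side of each interval of $U_N$. Call them *lanes*. The level is monotone along each lane. To define stages, we must recognize corresponding parts of different lanes.

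For a range $T\subseteq\{1,\dots,N\}$ of consecutive levels, let $\pi(T)$ be the equivalence on lanes generated by the used edges whose two ends have levels in $T$. Start with the full range and divide it into $n$ equal consecutive parts. If some part has a strictly finer equivalence, replace the range by that part and repeat. There are at most $2c-1$ replacements. We therefore reach a range $T$, with consecutive parts $T_1,\dots,T_n$, such that
$$\pi(T_1)=\dots=\pi(T_n)=\pi(T).$$

*Wires and stages.* Each of the $2cn$ paths has a subpath from level $\min T$ to level $\max T$ whose levels stay in $T$. Such a subpath stays in the lanes of one class of $\pi(T)$. So $n$ of these subpaths use the same class $\Lambda$. Take them as wires. Let $R_k$ consist of the elements of the lanes in $\Lambda$ whose level belongs to $T_k$. This is a channel of size $n$.

By Lemma 9, the wires are defined by a formula independent of $n$. Each stage consists of at most $2c$ intervals, one per lane. Mark all these intervals. By Lemma 9 again, define the set of used edges that have both ends in one stage. Since $\Lambda$ is a class of every $\pi(T_k)$, two marked intervals lie in the same stage exactly when they are connected by a sequence of at most $2c$ marked intervals, with consecutive ones joined by such an edge. This is a first-order condition independent of $n$.

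Thus $\mathcal K$ has channels, a contradiction. ∎

Combining Theorems 1 and 2 with Lemma 1 gives the main result.

**Theorem 3 (Undecidability).** *Let $\mathcal K$ be a class of finite ordered structures over a finite relational signature. If $\mathcal K$ has unbounded width, the halting problem many-one reduces to $\mathrm{Sat}(\mathcal K)$.*

*In particular, if $\mathcal X$ is an ordered theory whose age has unbounded width, then $\mathcal L_{RQ}(\mathcal X)$ is undecidable, already for formulas in $\Phi_{nrq}$.* ∎

### 5.2 Bounded Width

**Theorem 4 (Classification).** *Let $\mathcal X$ be an ordered theory whose age is the class of finite models of an MSO sentence. If the age has bounded width, then $\mathcal L_{RQ}(\mathcal X)$ is decidable. Otherwise its satisfiability problem is $\Sigma^0_1$-complete.*

*Proof.* Membership in the age is decidable, so satisfiability is recursively enumerable. The second statement thus follows from Theorem 3.

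For the first, we recall the standard interpretation in trees. Let $w$ bound the width and let $r$ be the maximum arity. For a node $X$ of a decomposition, call two tuples from $X$ of the same length at most $r$ *equivalent* if they satisfy the same atomic formulas with parameters outside $X$. The number of classes is bounded in terms of $w$ and the signature.

If $X$ has children $Y$ and $Y'$, the class of a tuple is determined by which positions lie in each child and by the classes of its two parts. Indeed, the parts can be replaced by equivalent ones, one at a time. Label each node with the finite table describing this dependence. At the root, also record which classes satisfy each relation.

A bottom-up automaton now evaluates every relation on tuples of leaves. So one MSO interpretation produces all structures of width at most $w$ from finite trees over a fixed alphabet.

Let $\theta$ define the age. A sentence $\varphi$ with colors $\bar P$ is a positive instance of $\mathrm{Sat}(\mathrm{Age}(\mathcal X))$ exactly when some such tree interprets a model of $\theta\land\exists\bar P\,\varphi$. This is decidable [25], and Lemma 1 concludes the proof. ∎

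**Remark 2.** Some effectiveness hypothesis is needed for the decidable half. The structures $(\mathbb N,<,y=x+1,P)$ with $P$ unary have uncountably many different ages, all of bounded width, and only countably many of these can be decidable.

The order cannot be removed from Theorem 3. The following is proved in Appendix A.

**Proposition 1.** *There is a graph $\mathcal X$ whose age has unbounded width and for which $\mathcal L_{RQ}(\mathcal X)$ is decidable.*

## 6 The Criterion in Practice

**Axiomatized theories.** If $\mathcal X$ consists of the models of finitely many universal axioms, including those of a linear order, its age consists of their finite models. So Theorem 4 applies. For example, let $\mathcal X$ have two linear orders that avoid finitely many permutation patterns. Then RQ are decidable over $\mathcal X$ exactly when the permutation class has bounded clique-width.

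**Richer languages.** A solver usually has function symbols and infinitely many atomic formulas. Any finite collection of its quantifier-free formulas that includes an order defines an ordered theory. By Theorem 3, the unrestricted extension with RQ can be decidable only if every such collection has bounded width.

**Walls.** Theorem 2 also has a purely structural consequence.

**Corollary 1.** *Let $\mathcal K$ be a class of finite ordered structures of unbounded width, over a finite relational signature. Then one first-order formula defines, in colorings of members of $\mathcal K$, the edge set of a subdivision of every wall.*

*Proof.* In a channel of size $n$, take the wire edges and also join consecutive elements within each stage. This graph is definable and has degree at most four. The unions of one wire and one stage are connected and pairwise intersecting, and no set of fewer than $n$ vertices meets them all. So the treewidth is at least $n-1$.

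By the grid theorem [22], these graphs contain subdivisions of arbitrarily large walls. Graphs of bounded degree have star colorings with boundedly many colors, so their subgraphs can be selected as in Lemma 9. ∎

## 7 Discussion and Related Work

Decision procedures for RQ have mostly been obtained by restricting the formulas. Cristiá and Rossi [8] exclude $\forall\exists$ loops. Mohamed et al. [18] decide a theory of finite relations with filters whose predicates contain no set terms. Feldman et al. [13] treat undecidable quantifier alternations by bounded instantiation. Theorem 3 shows that some restriction, or some incompleteness, is unavoidable over every ordered theory of unbounded width.

Seese [23] proved that MSO with edge-set quantification is undecidable on graphs of unbounded treewidth. Courcelle and Oum [7] proved his clique-width conjecture for graphs when MSO is extended with parity. Since an order makes parity definable, their theorem is the natural route to the corresponding result for full MSO on ordered graphs. It does not give the existential fragment or higher arities. Dawar and Sankaran [9] treat several families of hereditary graph classes, and Siebertz [24] discusses the recent status of the conjecture. Our results do not settle the MSO conjecture for unordered graphs.

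The closest first-order result is that of Bonnet et al. [4]. They show that hereditary classes of ordered binary structures of unbounded twin-width interpret all graphs, which implies undecidability. Many classes, including suitably ordered grids, have bounded twin-width and unbounded clique-width. Theorem 3 covers all ordered classes in that range, as well as higher arities. Gajarský, Pilipczuk and Toruńczyk [14] conjectured that graph classes of unbounded clique-width transduce subdivisions of all walls in first-order logic. Corollary 1 is the version of this conjecture for ordered structures.

Several ingredients of our proof have precedents.

1. Lemma 2 is a form of the observation of Baldwin and Shelah [1] that definable pairing functions are the obstacle to monadic dependence. See also Braunfeld and Laskowski [6].
2. Lemma 4 parallels the exclusion of grids of high-rank zones in [4].
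3. Long paths in the gap graph resemble the long path property of permutation classes studied by Jelínek, Opler and Pekárek [16].
4. The induction in Lemma 6 is a composition argument in the tradition of Feferman–Vaught and Gaifman.
5. Duron, Mählmann and Toruńczyk [11] combine the local structure of monadically dependent graphs with obstructions to bounded rank-width in order to bound clique-width. Theorem 2 follows a related strategy under a different hypothesis.

The decidable half of Theorem 4 is standard. To our knowledge, the definable skeleton, the channel theorem and the resulting undecidability theorem are new.

## 8 Final Remarks

Over an ordered theory, allowing arbitrary nesting of RQ preserves decidability only if the finite substructures decompose along trees with bounded width. For ordered theories given by finitely many universal axioms, this is exactly the boundary, and no intermediate degree of undecidability occurs.

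We leave two questions open. The first is whether $\mathrm{Sat}(\mathcal K)$ and full MSO satisfiability are equivalent for every ordered class of bounded width. The second is whether the classification survives without the order for theories given by finitely many universal axioms. The example in Proposition 1 is not of this kind.

## A Proofs

*Proof of Proposition 1.* Call a vertex of degree three a *branch vertex*. Let $\mathcal K$ consist of the finite graphs of maximum degree at most three with the following property: in a component with $b$ branch vertices, any two of them are at distance at least $b$.

This class is closed under induced subgraphs and disjoint unions. So it is the age of the disjoint union $\mathcal X$ of its members. It contains subdivisions of all walls. Having bounded degree and unbounded treewidth, it has unbounded clique-width [15]. By Lemma 1, it remains to decide $\mathrm{Sat}(\mathcal K)$.

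Let $\varphi$ be a sentence with colors. By Hanf's theorem [12], we can compute $r$ and $t$ such that, on colored graphs of degree at most three, the truth of $\varphi$ depends only on the *census*. This is the number of vertices with each type of radius-$r$ ball, counted up to $t$.

A *thread* is a path of vertices of degree two. Its effect on the census depends only on a bounded prefix and suffix of its word of colors, and on the numbers, up to $t$, of its factors of length $2r+1$. The pumping lemma therefore gives a computable $p>2r$ such that every thread with $p$ vertices has a nonempty segment that can be deleted or repeated without changing the census.

Let $\mathcal K'$ consist of the graphs of degree at most three in which each component is of one of two kinds:

- *small*: it belongs to $\mathcal K$ and has at most $2p$ branch vertices;
- *spread*: its branch vertices are at pairwise distance greater than $2p$.

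Then $\mathcal K\subseteq\mathcal K'$. By repeating segments, a model of $\varphi$ in $\mathcal K'$ becomes a model in $\mathcal K$. So it suffices to search for a model in $\mathcal K'$. By deleting segments, we may assume that its threads have at most $3p$ vertices.

In each component that is not small, cut every thread joining two distinct branch vertices at a middle edge. Both halves keep at least $p$ vertices. Label each loose end with the colors of the $r$ vertices before the cut and of the $r$ vertices after it. Each resulting *piece* is either a small component or a graph with one branch vertex in which the loose ends terminate pendant paths of at least $p$ vertices. The size of the pieces is computably bounded, so we can list all possible ones.

Conversely, take any nonempty multiset of pieces whose loose ends can be paired so that paired labels are mirror images. Gluing them gives a colored member of $\mathcal K'$. The number of balls of each type is a linear function of the multiplicities of the pieces. The existence of a pairing is a Presburger condition on these multiplicities, and so is having a census that satisfies $\varphi$. Hence the existence of a model is decidable. ∎
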